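\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mlmi}{\mu_{\mathrm{LMI}}}
\newcommand{\mlin}{\mu_{\mathrm{lin}}}
\newcommand{\mcau}{\mu_{\mathrm{cau}}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Signal-to-Noise Thresholds for the Synthesis of\\ Dissipative Autoregressive Systems from Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
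\maketitle

\begin{abstract}
This paper studies how far the data-based linear matrix inequality (LMI) of Nguyen and van Waarde for closed-loop dissipativity can be improved by using other controllers. We consider square autoregressive plants with $d$ outputs, lag $\ell$, a nonsingular input matrix and no delayed inputs. The supply rate satisfies the usual inertia condition and is positive when the output equals a nonzero disturbance. The designer knows only an energy bound on the noise, and we ask for the least ratio of output energy to this bound at which a noise-free record can be informative. For the LMI, this threshold is exactly $\ell/\delta^2$, where $\delta$ depends only on the supply rate. Linear controllers lower it by a factor of at most four, even if they are time-varying and no common storage function is required. For arbitrary causal controllers there is a dichotomy. Up to constants depending on the supply rate, the threshold is $\min\{d,\ell\}$ if the supply rate is nonnegative at zero output, as for passivity and $\ell_2$-gain, and $\ell$ otherwise. Lastly, we give a second-order plant outside this class for which three noisy samples suffice for nonlinear passivation, while no record whose noise lies strictly within the bound suffices for linear passivation.
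\end{abstract}

\section{Introduction}
Noisy measurements are usually explained by many systems, and a controller designed from them has to work for all of these. The informativity approach \cite{Informativity} asks when such a controller exists. For dissipativity \cite{Willems}, Nguyen and van Waarde \cite{NvW} answer this question with a necessary and sufficient LMI. Their result has two distinctive features. It covers every quadratic supply rate with a certain inertia, and the noise in the experiment enters through the same known channel as the disturbance in the dissipation inequality.

Necessity in \cite{NvW} refers to a static gain and a common quadratic storage function. An infeasible LMI therefore leaves open whether the data are too poor or the controller is too simple. Subsequent work treats dynamic linear controllers \cite{KJL1}, also for autoregressive plants \cite{KJL2}. The noise tolerance of experiments for stabilisation is studied in \cite{PD}, and recorded data are combined with model reference adaptive control in \cite{WBvW}.

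It has long been known that time-varying \cite{KPT} and nonlinear \cite{CP} controllers can tolerate more parametric uncertainty than time-invariant ones. Closest to our upper bound is \cite{MS}, where a certainty equivalence controller achieves a finite noise gain on compact sets of minimum phase plants, with an unspecified constant. Minimax adaptive control gives explicit gains for particular model sets \cite{R1,R2}. For fully actuated systems with a large norm-bounded uncertainty, the achievable gain is exponential in the state dimension \cite{CH,CGHM}. In identification, estimating a frequency response is known to require an energy proportional to the model order \cite{Rojas}. To our knowledge, it has not been determined whether closed-loop dissipativity carries a similar cost for every controller.

We settle this, up to constants depending on the supply rate, for square autoregressive plants with $d$ outputs and lag $\ell$, under Assumption~\ref{as:S} on the supply rate. Controller classes are compared by the least signal-to-noise ratio at which a noise-free record can be informative, when only the noise bound is known. We make three contributions.
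\begin{enumerate}
\item We compute the threshold of the LMI exactly. It is proportional to $\ell$, and no linear controller reduces it by more than a factor of four (Theorem~\ref{th:main}(a),(b)).
\item We characterise the supply rates for which nonlinear control removes the growth in $\ell$. For these we construct a controller (Theorem~\ref{th:ctrl}) and prove a lower bound of the same order for all causal controllers (Theorem~\ref{th:main}(c),(d)). For single-output passivation, the LMI needs a ratio of $\ell$, every linear controller needs at least $\ell/4$, and a ratio of $2$ suffices for our controller.
\item Outside the autoregressive class, we show that the gap between linear and nonlinear controllers can be infinite, already with two states and scalar noise (Proposition~\ref{pr:ex}).
\end{enumerate}

Section~\ref{s:prel} recalls two tools and Section~\ref{s:prob} states the problem. The lemmas of Section~\ref{s:lem} lead to the main result in Section~\ref{s:main}. Section~\ref{s:ex} contains the second-order example, and Section~\ref{s:concl} concludes.

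\subsection{Notation}
The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $|a|_P^2\coloneqq a^*Pa$. Real quadratic forms are extended to complex vectors as Hermitian forms. We write $Z^\dagger$ for the pseudo-inverse of $Z$, $e_i$ for the $i$th standard basis vector and $\col$ for vertical stacking. A \emph{contraction} is a matrix of spectral norm at most one.

\section{Preliminaries}\label{s:prel}
\subsection{The S-lemma}
\begin{proposition}[see \cite{PT}]\label{pr:S}
Let $a$ and $b$ be quadratic forms on $\R^k$, where $a$ takes a positive value. If $b\geq0$ wherever $a\geq0$, then $b\geq\alpha a$ for some $\alpha\geq0$.
\end{proposition}
The conclusion is a matrix inequality, so $a\geq0$ then implies $b\geq0$ on $\mathbb C^k$ as well.

\subsection{A Regret Bound}
The next result is the standard bound for dual averaging \cite{Nesterov}. We include a proof of the form that we need.
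\begin{proposition}\label{pr:regret}
Let $\mathcal W\subseteq\R^{d\times T}$ be a nonempty compact convex set of contractions. Let $g(t)\in\R^d$ and $z(t)\in\R^T$ be sequences, and let $h(t)\geq|z(t)|^2$ be nondecreasing. Suppose that $\hat W(t)$ minimises
\begin{equation}\label{eq:phi}
\phi_t(W)\coloneqq h(t)\|W\|_F^2+2\sum_{\tau=0}^{t-1}g(\tau)^TWz(\tau)
\end{equation}
over $\mathcal W$. Then, for all $W\in\mathcal W$ and $N\geq0$,
\[
2\sum_{t=0}^Ng(t)^T(\hat W(t)-W)z(t)\leq d\,h(N)+\sum_{t=0}^N|g(t)|^2 .
\]
\end{proposition}
\begin{proof}
Optimality on a convex set gives $\phi_t(W)\geq\min\phi_t+h(t)\|W-\hat W(t)\|_F^2$, and the last term is at least $|(W-\hat W(t))z(t)|^2$. Completing the square yields
\[
\psi_t(W)\coloneqq\phi_t(W)+2g(t)^TWz(t)\geq\min\phi_t+2g(t)^T\hat W(t)z(t)-|g(t)|^2 .
\]
Since $\phi_0\geq0$ and $\phi_{t+1}\geq\psi_t$, induction shows that
\[
\psi_N(W)\geq\sum_{t=0}^N\big(2g(t)^T\hat W(t)z(t)-|g(t)|^2\big).
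\]
The claim follows from $\|W\|_F^2\leq d$.
\end{proof}

\section{Problem Formulation}\label{s:prob}
Consider the autoregressive plant
\begin{equation}\label{eq:AR}
y(t)=C_1y(t-1)+\dots+C_\ell y(t-\ell)+D_su(t)+w(t),
\end{equation}
where $u(t),y(t),w(t)\in\R^d$, the coefficients are unknown and $D_s$ is nonsingular. With the state $x(t)\coloneqq\col(y(t-1),\dots,y(t-\ell))$ of dimension $n=\ell d$, we have
\begin{equation}\label{eq:ss}
x(t+1)=A_0x(t)+Ey(t),\qquad y(t)=C_sx(t)+D_su(t)+w(t).
\end{equation}
Here $A_0$ is the block down-shift, $E\coloneqq\col(I_d,0,\dots,0)$ and $C_s\coloneqq[\,C_1\ \cdots\ C_\ell\,]$. This is the model of \cite{NvW} with unknown matrices $(A_0+EC_s,ED_s,C_s,D_s)$ and known noise matrices $E$ and $F=I$.

The samples of $x,u,y,w$ at times $0,\dots,T-1$ form the columns of $X_-,U_-,Y_-,W_-$, and $X_+\coloneqq[\,x(1)\ \cdots\ x(T)\,]$. The noise is not measured. It satisfies a known energy bound, which we normalise to $W_-W_-^T\leq I$. Define
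\[
Z\coloneqq\col(X_-,U_-),\qquad H\coloneqq\col(X_-,Y_-).
\]
As in \cite{NvW}, the set $\Sigma_u$ consists of all $(A,B,C,D)$ such that
\[
X_+=AX_-+BU_-+EW,\qquad Y_-=CX_-+DU_-+W
\]
for some contraction $W$. We call a pair $(C,D)$ \emph{consistent} if its \emph{residual} $Y_--[\,C\ D\,]Z$ is a contraction. Each consistent pair gives a member $(A_0+EC,ED,C,D)$ of $\Sigma_u$. If $Z$ has full row rank, there are no other members, because $[\,A-EC\ \ B-ED\,]Z=X_+-EY_-=[\,A_0\ \ 0\,]Z$.

The supply rate is
\[
s(w,y)=\begin{bmatrix}w\\y\end{bmatrix}^TS\begin{bmatrix}w\\y\end{bmatrix},\qquad S=S^T=\begin{bmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{bmatrix}.
\]
\begin{assumption}\label{as:S}
The matrix $S$ has $d$ positive and $d$ negative eigenvalues, and $R\coloneqq S_{11}+S_{12}+S_{21}+S_{22}$ is positive definite.
\end{assumption}
The first condition is the inertia assumption of \cite{NvW}. The second excludes only a boundary case: no controller can react to $w(0)$ at time zero, so dissipativity requires $R\geq0$.

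A \emph{causal controller} is any sequence of maps $u(t)=\kappa_t(x(0),\dots,x(t))$. It is \emph{linear} if every $\kappa_t$ is linear. This includes time-varying dynamic controllers of any order.

\begin{definition}\label{def:inf}
The data are \emph{LMI-informative} if there exist $K$ and $P\geq0$ such that, under $u=Kx$, every system in $\Sigma_u$ satisfies
\[
|x(t+1)|_P^2-|x(t)|_P^2\leq s(w(t),y(t))
\]
for all $x(t)$ and $w(t)$. They are \emph{causally (linearly) informative} if there is a causal (linear) controller under which every system in $\Sigma_u$, started at $x(0)=0$, satisfies $\sum_{t=0}^Ns(w(t),y(t))\geq0$ for all $w$ and $N$.
\end{definition}
The first notion is informativity for closed-loop dissipativity with unknown output matrices, as defined in \cite{NvW}. The other two do not require a common storage function.

\begin{remark}
The LMI in \cite[Theorem 1(a)]{NvW} is stated for sets $\Sigma_u$ with nonempty interior, which is not the situation here. That hypothesis serves only to prove $P>0$ in \cite[Lemma 3]{NvW}, by perturbing $C$ in all directions. Such perturbations are available here whenever $\|W_-\|<1$, which explains our terminology. The proofs below use Definition~\ref{def:inf} directly.
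\end{remark}

We measure the recorded output, including the initial state, in the same way as the noise.
\begin{definition}
The \emph{signal-to-noise ratio} (SNR) of the data is $\lambda_{\max}\big(\sum_{t=-\ell}^{T-1}y(t)y(t)^T\big)$. The data are \emph{clean} if $W_-=0$. For a given plant \eqref{eq:AR}, the \emph{thresholds}
\[
\mlmi\geq\mlin\geq\mcau
\]
are the infima of the SNR over all clean data that are LMI-informative, linearly informative and causally informative, respectively.
\end{definition}
The length, initial state and input of the experiment are free, and the designer does not know that the data are clean. Some restriction on $W_-$ is needed, because noise that exhausts its bound can reduce $\Sigma_u$ to a point. An experiment that succeeds for all admissible noise must succeed for $W_-=0$, so lower bounds on the thresholds apply to it. Nonzero noise is covered by Theorem~\ref{th:ctrl} and Remark~\ref{re:noise}.

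\section{Preliminary Results}\label{s:lem}
It is convenient to replace $w$ by $v\coloneqq y-w=Cx+Du$. Completing the square gives
\begin{equation}\label{eq:q}
q(y,v)\coloneqq s(y-v,y)=|y-Gv|_R^2-|v|_J^2,
\end{equation}
where $G\coloneqq R^{-1}(S_{11}+S_{21})$ and $J\coloneqq G^TRG-S_{11}$. The inertia of $S$ implies $J>0$. Hence the \emph{margin}
\[
\delta\coloneqq\max\{r\geq0\mid q(y,v)\geq0\text{ whenever }|v|\leq r|y|\}
\]
is positive and finite. By Proposition~\ref{pr:S}, and since $q$ is indefinite, there is an $\alpha>0$ such that
\begin{equation}\label{eq:alpha}
q(y,v)\geq\alpha(\delta^2|y|^2-|v|^2)\quad\text{for all }y,v.
\end{equation}
We call $S$ \emph{isotropic} if $S=S_0\otimes I_d$ for a $2\times2$ matrix $S_0$, and then write $q_0$ for the form \eqref{eq:q} of $S_0$. For given $|y|$ and $|v|$, an isotropic $q$ is smallest at collinear vectors. In that case $\delta$ is the largest number such that $q_0(1,\beta)\geq0$ for all $\beta\in[-\delta,\delta]$.

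Fix a causal controller and let $x(0)=0$. Any sequence $y$ determines $x$ through the first equation of \eqref{eq:ss}, and therefore also $u$ and
\[
v_s(t)\coloneqq C_sx(t)+D_su(t).
\]
For every pair $(C,D)$, these $x,u,y$ form the closed-loop trajectory generated by $w=y-Cx-Du$. Thus a controller as in Definition~\ref{def:inf} must achieve
\begin{equation}\label{eq:key}
\sum_{t=0}^Nq(y(t),v(t))\geq0,\qquad v(t)=v_s(t)+(C-C_s)x(t),
\end{equation}
for all $y$, all $N$ and all consistent pairs $(C,D_s)$. In particular, we may choose $C$ after choosing $y$.

Our first lemma provides a large family of consistent pairs, whatever the experiment was. Let $X_j$ denote the $j$th block row of $X_-$.
\begin{lemma}\label{le:tri}
Suppose that the data are clean with SNR at most $\mu>0$. There is a block upper triangular $\Lambda\in\R^{n\times n}$ with diagonal blocks $\Lambda_{jj}=I_d$ such that $(C_s+\Delta\Lambda,D_s)$ is consistent for all $\Delta\in\R^{d\times n}$ with $\|\Delta\|\leq\mu^{-1/2}$.
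\end{lemma}
\begin{proof}
We have $X_jX_j^T\leq\mu I$. Subtract from each row of $X_j$ its orthogonal projection onto the span of the rows of $X_{j+1},\dots,X_\ell$. The result is $\Lambda X_-$, with $\Lambda$ of the stated form. Its block rows are mutually orthogonal and have norm at most $\sqrt\mu$. Hence $\|\Lambda X_-\|\leq\sqrt\mu$, and the residual $-\Delta\Lambda X_-$ is a contraction.
\end{proof}

The next lemma eliminates both a linear controller and the off-diagonal part of $\Lambda$ from \eqref{eq:key}. It relies on the inertia assumption through $J>0$.
\begin{lemma}\label{le:mean}
Fix a linear controller, a matrix $\Lambda$ as above and $\Omega,\Omega'\in\mathbb C^{d\times d}$. For $|\zeta|=1$, let $\Delta(\zeta)$ be the block row with blocks $\zeta^{-j}\Omega+\zeta^j\Omega'$, $j=1,\dots,\ell$. Suppose that \eqref{eq:key} holds with $C=C_s+\Delta(\zeta)\Lambda$ for all such $\zeta$, all $N$ and all complex $y$. Then $q(a,\ell\Omega a)\geq0$ for all $a\in\mathbb C^d$.
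\end{lemma}
\begin{proof}
Fix $N$. The map from $y$ to $v$ on $\{0,\dots,N\}$ is a strictly block lower triangular matrix. Multiply its $(t,t-k)$ block by $\zeta^k$, and call the result $\mathcal T(\zeta)$. This amounts to multiplying $y(t)$ and $v(t)$ by $\zeta^t$, which does not change $q$. So $\sum_tq(y(t),v(t))\geq0$ also holds for $v=\mathcal T(\zeta)y$.

The $(t,t-k)$ block of $\mathcal T(\zeta)$ is
\[
\zeta^kV_{t,k}+\sum_{j=1}^k(\zeta^{k-j}\Omega+\zeta^{k+j}\Omega')\Lambda_{jk},
\]
where $V_{t,k}$ is the coefficient of $y(t-k)$ in $v_s(t)$ and the sum is absent for $k>\ell$. Thus $\mathcal T$ is a polynomial in $\zeta$. This block of $\mathcal T(0)$ equals $\Omega$ for $1\leq k\leq\ell$ and vanishes for $k>\ell$.

Let $R$, $G$ and $J$ act blockwise. As $G\mathcal T(\zeta)$ is nilpotent,
\[
\mathcal S(\zeta)\coloneqq J^{1/2}\mathcal T(\zeta)(I-G\mathcal T(\zeta))^{-1}R^{-1/2}
\]
is a polynomial too. By \eqref{eq:q}, the inequality for $v=\mathcal T(\zeta)y$ is equivalent to $\|\mathcal S(\zeta)\|\leq1$. The matrix $\mathcal S(0)$ is the mean of $\mathcal S$ over the unit circle, so it is a contraction, and the inequality holds for $v=\mathcal T(0)y$. Take $y(t)=a$ for $0\leq t\leq N$. Then $v(t)=\min\{t,\ell\}\,\Omega a$, and letting $N\to\infty$ proves the lemma.
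\end{proof}

We now turn to the construction of a controller. The rest of this section applies to every system \eqref{eq:ss} with $E^TE=I$, and the data need not be clean.
\begin{lemma}\label{le:exc}
Suppose that $HH^T\geq\mu I$ with $\mu>1$, and let $(C,D)$ be consistent. Then $Z$ has full row rank and $D$ is nonsingular. If $Cx+Du=\nu$, then $z\coloneqq Z^\dagger\col(x,u)$ satisfies
\[
(\mu-2)|z|^2\leq|x|^2+2|\nu|^2 .
\]
If $\nu=0$, then $(\mu-1)|z|^2\leq|x|^2$.
\end{lemma}
\begin{proof}
Let $W$ be the residual of $(C,D)$ and define
\[
\hat H\coloneqq H-\begin{bmatrix}0\\W\end{bmatrix}=\begin{bmatrix}I&0\\C&D\end{bmatrix}Z .
\]
For $f\in\im H^T$ we have $|\hat Hf|\geq(\sqrt\mu-1)|f|$. Hence $\hat H$ maps $\im H^T$ onto $\R^{n+d}$, and both of its factors have full row rank. Choose $f\in\im H^T$ with $\hat Hf=\col(x,\nu)$. Then $Zf=\col(x,u)$, so $|z|\leq|f|$. Both bounds follow from $\mu|f|^2\leq|Hf|^2=|x|^2+|\nu+Wf|^2$.
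\end{proof}

Under this hypothesis, consistent pairs correspond one-to-one to their residuals, which form a compact convex set $\mathcal W$ of contractions. Our controller keeps revising its estimate of the noise that affected the experiment. Its parameters are a matrix $L$, a signal $\nu(t)$ and a nondecreasing signal $h(t)\geq0$, where both signals are functions of $x(0),\dots,x(t)$. At time $t$, it takes a minimiser $\hat W(t)$ of \eqref{eq:phi} over $\mathcal W$, with corresponding pair $(\hat C(t),\hat D(t))$, and sets
\begin{equation}\label{eq:ctrl}
u(t)=\hat D(t)^{-1}\big(\nu(t)-\hat C(t)x(t)\big),\qquad z(t)=Z^\dagger\col(x(t),u(t)),\qquad g(t)=Ly(t).
\end{equation}
This controller is causal, since $\phi_t$ involves $y(\tau)=E^T(x(\tau+1)-A_0x(\tau))$ only for $\tau<t$. For $h(t)>0$, the minimisation is a Euclidean projection onto $\mathcal W$.

\begin{lemma}\label{le:ad}
Suppose that $HH^T\geq\mu I$ with $\mu>1$, and apply \eqref{eq:ctrl} to any system in $\Sigma_u$. If $h(t)\geq|z(t)|^2$ for all $t$, then, for all $N$,
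\[
\sum_{t=0}^N\Big(|g(t)|^2-2g(t)^T\big(v(t)-\nu(t)\big)\Big)\geq-d\,h(N).
\]
\end{lemma}
\begin{proof}
The system comes from a consistent pair $(C,D)$ with residual $W\in\mathcal W$. We have
\[
v(t)-\nu(t)=[\,C-\hat C(t)\ \ D-\hat D(t)\,]Zz(t)=(\hat W(t)-W)z(t),
\]
so Proposition~\ref{pr:regret} applies.
\end{proof}

\section{Main Result}\label{s:main}
We first give a sufficient condition for causal informativity in which the required excitation does not depend on the lag.

\begin{theorem}\label{th:ctrl}
Let Assumption~\ref{as:S} hold and let $S_{11}\geq0$. Suppose that data generated by \eqref{eq:AR}, with any noise $\|W_-\|\leq1$, satisfy $HH^T\geq\mu I$ for some $\mu\geq1+d/\delta^2$. Apply \eqref{eq:ctrl} with
\[
L=(S_{11}+\alpha I)^{-1}G^TR,\qquad\nu=0,\qquad h(t)=\frac1{\mu-1}\max_{0\leq\tau\leq t}|x(\tau)|^2 .
\]
Then every system in $\Sigma_u$ satisfies
\begin{equation}\label{eq:ub}
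\frac1\alpha\sum_{t=0}^Ns(w(t),y(t))\geq\Big(\delta^2-\frac d{\mu-1}\Big)\sum_{t=0}^N|y(t)|^2-\frac d{\mu-1}|x(0)|^2
\end{equation}
for all $x(0)$, $w$ and $N$. In particular, the data are causally informative.
\end{theorem}
\begin{proof}
The function $v\mapsto q(y,v)+\alpha|v|^2$ has quadratic part $S_{11}+\alpha I\geq\alpha I$ and is minimal at $g=Ly$. By \eqref{eq:alpha}, its minimum is at least $\alpha\delta^2|y|^2$. Hence $q(y,v)+\alpha|v|^2\geq\alpha\delta^2|y|^2+\alpha|v-g|^2$, that is,
\[
q(y,v)\geq\alpha\big(\delta^2|y|^2+|g|^2-2g^Tv\big).
\]
Lemma~\ref{le:exc} gives $h(t)\geq|z(t)|^2$. By Lemma~\ref{le:ad}, the left-hand side of \eqref{eq:ub} is therefore at least $\delta^2\sum_t|y(t)|^2-d\,h(N)$. Finally, $|x(t+1)|^2\leq|x(t)|^2+|y(t)|^2$ implies $(\mu-1)h(N)\leq|x(0)|^2+\sum_t|y(t)|^2$.
\end{proof}

If $S_{22}\leq0$ and $\mu>1+d/\delta^2$, then \eqref{eq:ub} also shows that $x(t)\to0$ when $w=0$. We can now compare the three thresholds.

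\begin{theorem}\label{th:main}
Let Assumption~\ref{as:S} hold. The following statements hold for every plant \eqref{eq:AR} with nonsingular $D_s$.
\begin{enumerate}[label=(\alph*)]
\item $\mlmi=\ell/\delta^2$.
\item $\mlin\geq\ell/(4\delta^2)$. If $S$ is isotropic and $d\geq2$, then $\mlin=\ell/\delta^2$.
\item If $S_{11}\geq0$, then
\[
\frac{\lambda_{\min}(J)}{\lambda_{\min}(R)}\min\{d,\ell\}\leq\mcau\leq1+\frac{\min\{d,\ell\}}{\delta^2}.
\]
\item If $S_{11}$ has a negative eigenvalue, then the smallest singular value $\sigma$ of $R^{1/2}GJ^{-1/2}$ is less than one, and
\[
\mcau\geq\frac{|\lambda_{\min}(S_{11})|\,(1-\sigma^2)}{2\lambda_{\max}(R)}\,\ell .
\]
\item If $S=S_0\otimes I_d$ with $S_0$ and $\ell$ fixed, then $\mcau\to\ell/\delta^2$ as $d\to\infty$, uniformly over the plants.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the upper bounds. Since $D_s$ is nonsingular, the input can produce any output sequence. Take $x(0)=0$ and $T=d(\ell+1)$. Let $y((i-1)(\ell+1))=\sqrt\mu\,e_i$ for $i=1,\dots,d$, and let all other outputs vanish. This clean record has SNR $\mu$, and $H/\sqrt\mu$ is a permutation matrix. Theorem~\ref{th:ctrl} gives $\mcau\leq1+d/\delta^2$ when $S_{11}\geq0$.

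For the same record, $H=\left[\begin{smallmatrix}I&0\\C_s&D_s\end{smallmatrix}\right]Z$, so $Z$ is nonsingular. Let $K=-D_s^{-1}C_s$. A consistent pair with residual $W$ yields
\[
v=-WZ^{-1}\col(x,Kx)=-WH^{-1}\col(x,0),
\]
whence $|v|^2\leq|x|^2/\mu$. With $P=(\alpha/\mu)\diag(\ell,\ell-1,\dots,1)\otimes I_d$ and $\mu=\ell/\delta^2$, we obtain from \eqref{eq:alpha} that
\[
|A_0x+Ey|_P^2-|x|_P^2=\frac\alpha\mu\big(\ell|y|^2-|x|^2\big)\leq\alpha\big(\delta^2|y|^2-|v|^2\big)\leq q(y,v).
\]
Thus $\mlmi\leq\ell/\delta^2$. Since $\mcau\leq\mlin\leq\mlmi$, all upper bounds follow.

For the lower bounds, consider clean data with SNR at most $\mu>0$ that are informative in the relevant sense. Fix a corresponding controller, and let $\Lambda$ be as in Lemma~\ref{le:tri}.

\smallskip
\emph{Part (a).} Every real $p$ with $\mu|p|^2\leq|\Lambda x|^2$ equals $\Delta\Lambda x$ for some $\|\Delta\|\leq\mu^{-1/2}$. Because $K$ and $P$ are common to all consistent pairs,
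\[
|A_0x+Ey|_P^2-|x|_P^2\leq q\big(y,(C_s+D_sK)x+p\big)\quad\text{whenever }\mu|p|^2\leq|\Lambda x|^2 .
\]
By Proposition~\ref{pr:S}, this remains true for complex $x,y,p$. Summing over time shows that \eqref{eq:key} holds for complex $y$ and $C=C_s+\Delta\Lambda$, for every complex $\Delta$ with $\|\Delta\|\leq\mu^{-1/2}$. Let $\Omega_0$ be any real $d\times d$ contraction, and apply Lemma~\ref{le:mean} with $\Omega=\Omega_0/\sqrt{\ell\mu}$ and $\Omega'=0$. We find $q(a,\sqrt{\ell/\mu}\,\Omega_0a)\geq0$ for all $a$, so $\sqrt{\ell/\mu}\leq\delta$.

\smallskip
\emph{Part (b).} For a linear controller and real $C$, inequality \eqref{eq:key} extends to complex $y$ by adding the inequalities for the real and imaginary parts. Hence Lemma~\ref{le:mean} applies whenever all $\Delta(\zeta)$ are real with norm at most $\mu^{-1/2}$. This is the case for $\Omega=\Omega'=\Omega_0/(2\sqrt{\ell\mu})$, which gives $\frac12\sqrt{\ell/\mu}\leq\delta$.

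Now let $S$ be isotropic and $d\geq2$. Put $a=(e_1+\mathrm ie_2)/\sqrt2$, $\Omega=(\beta/\ell)aa^*$ and $\Omega'=\overline\Omega$, where $\beta$ is real and $\beta^2\leq\ell/\mu$. The blocks of $\Delta(\zeta)$ are real. They have norm $|\beta|/\ell$, because $a$ and $\bar a$ are orthonormal, so $\|\Delta(\zeta)\|\leq\mu^{-1/2}$. Therefore $q_0(1,\beta)=q(a,\beta a)\geq0$ for all such $\beta$, and $\sqrt{\ell/\mu}\leq\delta$.

\smallskip
\emph{Part (c).} Here and in part (e) we define the system only on directions that the state has visited, an idea also used in \cite{CH}. Taking $N=0$ and $y(0)=Gv_s(0)$ in \eqref{eq:key} shows that $v_s(0)=0$. Now let $y(0)$ be a unit eigenvector of $R$ for $\lambda_{\min}(R)$, and put $N=\min\{d,\ell\}$.

Suppose that $y(0),\dots,y(t-1)$ have been chosen, where $1\leq t\leq N$. The $t$th block of $\Lambda x(t)$ is $y(0)$, whereas that of $\Lambda x(\tau)$ is zero for $\tau<t$. The Gram--Schmidt process applied to $\Lambda x(1),\dots,\Lambda x(t)$ thus gives orthonormal vectors $f_1,\dots,f_t$ with $f_t^T\Lambda x(t)\geq1$. Define
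\[
v(t)=v_s(t)+\mu^{-1/2}\sum_{\tau=1}^t\epsilon_\tau e_\tau f_\tau^T\Lambda x(t),\qquad y(t)=Gv(t).
\]
By the parallelogram law, we can choose the new sign $\epsilon_t\in\{-1,1\}$ so that $|v(t)|_J^2\geq\lambda_{\min}(J)/\mu$.

The matrix $\Delta=\mu^{-1/2}\sum_{t=1}^N\epsilon_te_tf_t^T$ has norm $\mu^{-1/2}$. Moreover $v(t)=v_s(t)+\Delta\Lambda x(t)$, because $f_\tau$ is orthogonal to $\Lambda x(t)$ for $\tau>t$. By \eqref{eq:q} and \eqref{eq:key}, we conclude that $0\leq\lambda_{\min}(R)-N\lambda_{\min}(J)/\mu$.

\smallskip
\emph{Part (d).} Put $M\coloneqq R^{1/2}GJ^{-1/2}$. Then $M^TM-I=J^{-1/2}S_{11}J^{-1/2}$, so $\sigma<1$. Since $M$ is square, there is a real unit vector $a$ with $|M^Ta|=\sigma$. Let $\eta\coloneqq R^{1/2}a$, so that $|\eta^TGv|\leq\sigma|v|_J$ for all $v$. Given any real sequence $b$ that vanishes for $t<0$, define recursively
\[
y(t)=Gv_s(t)+\big(b(t)-\eta^TGv_s(t)\big)R^{-1/2}a .
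\]
Then $\eta^Ty(t)=b(t)$ and
\begin{equation}\label{eq:b}
q(y(t),v_s(t))\leq\big(|b(t)|+\sigma|v_s(t)|_J\big)^2-|v_s(t)|_J^2\leq\frac{b(t)^2}{1-\sigma^2}.
\end{equation}
Let $\xi$ be a unit eigenvector of $S_{11}$ for its smallest eigenvalue, and define $\Gamma\in\R^{\ell\times\ell}$ by $\Gamma_{jk}=\eta^TX_jX_k^T\eta$. If $\theta^T\Gamma\theta\leq1$, then both pairs $(C_s\pm\xi(\theta^T\otimes\eta^T),D_s)$ are consistent. We average \eqref{eq:key} over these two pairs, using
\[
\tfrac12q(y,v+p)+\tfrac12q(y,v-p)=q(y,v)+p^TS_{11}p .
\]
With \eqref{eq:b} and $c\coloneqq|\lambda_{\min}(S_{11})|(1-\sigma^2)$, this gives
\[
c\sum_{t=0}^N\Big|\sum_{j=1}^\ell\theta_jb(t-j)\Big|^2\leq\sum_{t=0}^N|b(t)|^2 .
\]
The controller no longer appears, and the inequality extends to complex $b$. Take $b(t)=e^{\mathrm i\omega t}$ for $t\geq0$ and let $N\to\infty$. By homogeneity in $\theta$,
\[
c\,\Big|\sum_{j=1}^\ell\theta_je^{-\mathrm ij\omega}\Big|^2\leq\theta^T\Gamma\theta\quad\text{for all }\theta\in\R^\ell,\ \omega\in\R.
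\]
Add these inequalities for $\theta_j=\cos j\omega$ and $\theta_j=\sin j\omega$. Since $|z_1|^2+|z_2|^2\geq\frac12|z_1+\mathrm iz_2|^2$, we get $c\ell^2/2\leq\sum_{j,k}\Gamma_{jk}\cos((j-k)\omega)$. Averaging over $\omega$ yields $c\ell^2/2\leq\tr\Gamma\leq\ell\mu\lambda_{\max}(R)$, as required.

\smallskip
\emph{Part (e).} Suppose that $\mu<\ell/\delta^2$. Choose $\beta$ with $\beta^2\leq\ell/\mu$ and $q_0(1,\beta)<0$, and then $N\geq\ell$ with
\begin{equation}\label{eq:N}
\ell\,q_0(1,0)+(N+1-\ell)\,q_0(1,\beta)<0 .
\end{equation}
We derive a contradiction whenever $d>(\ell^2+1)N+1$, a bound that depends only on $S_0$, $\ell$ and $\mu$.

We construct $y(t)$ and unit vectors $\xi_t$ for $t=0,\dots,N$, writing $f_t\coloneqq\ell^{-1/2}\col(\xi_{t-1},\dots,\xi_{t-\ell})$ for $t\geq\ell$. At time $t$, put
\[
\tilde v(t)\coloneqq v_s(t)+\frac\beta{\sqrt\ell}\sum_{\ell\leq\tau<t}\xi_\tau f_\tau^T\Lambda x(t).
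\]
Choose $\xi_t$ orthogonal to $\tilde v(t)$ and to all $\xi_\tau$ and $\Lambda_{jk}y(\tau)$ with $\tau<t$, which the bound on $d$ allows. Set $y(t)=G\tilde v(t)+\xi_t$. As $G$ is a multiple of the identity, $\xi_t^Ty(t)=1$. Consequently,
\[
f_t^T\Lambda x(\tau)=\ell^{-1/2}\sum_{j\leq k}\xi_{t-j}^T\Lambda_{jk}y(\tau-k)
\]
equals $0$ for $\tau<t$ and $\sqrt\ell$ for $\tau=t$.

Both $\{\xi_t\}$ and $\{f_t\}$ are orthonormal, so $\Delta=\beta\ell^{-1/2}\sum_{t=\ell}^N\xi_tf_t^T$ has norm at most $\mu^{-1/2}$. For $C=C_s+\Delta\Lambda$ we obtain $v(t)=\tilde v(t)+\beta_t\xi_t$, where $\beta_t=0$ for $t<\ell$ and $\beta_t=\beta$ otherwise. Orthogonality and isotropy give
\[
q(y(t),v(t))=q_0(1,\beta_t)-|\tilde v(t)|_J^2 .
\]
Thus \eqref{eq:N} contradicts \eqref{eq:key}, and the proof is complete.
\end{proof}

\begin{remark}\label{re:noise}
If $\|W_-\|\leq\rho<1$, the perturbations of $C_s$ used above remain consistent after multiplication by $1-\rho$. All lower bounds therefore hold for such data, multiplied by $(1-\rho)^2$.
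\end{remark}

The table evaluates the bounds for three supply rates, with $k=\min\{d,\ell\}$, $\gamma>1$ and $0<\epsilon\leq1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
$s(w,y)$&$\mlmi$&lower bound on $\mcau$&upper bound on $\mcau$\\\hline
$2w^Ty$&$\ell$&$k/4$&$1+k$\\
$\gamma^2|w|^2-|y|^2$&$\ell\gamma^2/(\gamma-1)^2$&$k\gamma^2/(\gamma^2-1)^2$&$1+k\gamma^2/(\gamma-1)^2$\\
$2w^Ty-\epsilon|w|^2$&$\ell$&$\epsilon^2\ell/2$&$\ell$\\\hline
\end{tabular}
\end{center}
Passivity and input-strict passivity have the same LMI threshold. For fixed $d$, however, only the former has a causal threshold that stays bounded as the lag grows.

\section{Example}\label{s:ex}
For each plant \eqref{eq:AR}, the advantage of nonlinear control is a finite factor. We now show that this can fail for other plants, even with the dimensions of the example in \cite{NvW}. Consider
\begin{equation}\label{eq:ex}
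x(t+1)=\begin{bmatrix}0&0\\1&0\end{bmatrix}x(t)+\begin{bmatrix}1\\0\end{bmatrix}(u(t)+w(t)),\qquad y(t)=x_2(t)+u(t)+w(t),
\end{equation}
with the supply rate $s(w,y)=2wy$. This plant is stable, and it is passive for $u=0$. It has the form \eqref{eq:ss} with
\[
A_0=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad E=e_1,\qquad C_s=e_2^T,\qquad D_s=1 .
\]
Hence the description of $\Sigma_u$, inequality \eqref{eq:key} and Lemmas~\ref{le:exc} and~\ref{le:ad} apply.

\begin{proposition}\label{pr:ex}
For the plant \eqref{eq:ex} and the supply rate $2wy$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item No data with $\|W_-\|<1$ are linearly informative, whatever the length, initial state and input of the experiment.
\item The data generated from $x(0)=0$ by $U_-=[\,6\ \ 0\ \ {-6}\,]$ are causally informative for every noise with $\|W_-\|\leq1$.
\end{enumerate}
\end{proposition}
\begin{proof}
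For (a), note that both pairs $(C_s\pm\epsilon e_1^T,1)$ are consistent for some $\epsilon>0$. By \eqref{eq:key}, a suitable linear controller would achieve
\[
\re\sum_{t=0}^{N-1}\overline{y(t)}\big(y(t)-v_s(t)\big)\geq\epsilon\,\Big|\re\sum_{t=0}^{N-1}\overline{y(t)}x_1(t)\Big|
\]
for all complex $y$, where $x_1(t)=\sum_{k=1}^t\sin(\pi k/2)\,y(t-k)$. Take $y(t)=e^{\mathrm i\omega t}$. The left-hand side has mean $N$ over $\omega$, because $v_s(t)$ is a linear combination of earlier outputs. The right-hand side is at least
\[
\epsilon\operatorname{sgn}(\cos\omega)\sum_{k=1}^{N-1}(N-k)\sin(\pi k/2)\cos k\omega .
\]
The mean of $\operatorname{sgn}(\cos\omega)\cos k\omega$ is $2\sin(\pi k/2)/(\pi k)$. Therefore
\[
1\geq\frac{2\epsilon}\pi\sum_{k<N,\ k\text{ odd}}\Big(\frac1k-\frac1N\Big),
\]
which is false for large $N$.

For (b), write $W_-=[\,w_0\ w_1\ w_2\,]$. Then
\[
H=6\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix}+\begin{bmatrix}0&w_0&w_1\\0&0&w_0\\w_0&w_1&w_0+w_2\end{bmatrix}.
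\]
The last matrix has Frobenius norm at most $\sqrt5$, so $HH^T\geq9I$. Let $m(t)\coloneqq\max_{0\leq\tau\leq t}|x(\tau)|$, and apply \eqref{eq:ctrl} with
\[
L=1,\qquad h=\frac3{14}m^2,\qquad\nu=\Big(1-\frac m{2|x|}\Big)x_2,
\]
where $\nu=0$ if $x=0$. Since $|\nu|\leq m/2$, Lemma~\ref{le:exc} gives $7|z|^2\leq\frac32m^2$, that is, $|z|^2\leq h$.

Next, we use a function from pathwise proofs of Doob's maximal inequality (cf.\ \cite{Doob}), namely
\[
\Psi\coloneqq|x|^2-m|x|+\tfrac12m^2\geq\tfrac14m^2 .
\]
Denote values at the next time by a superscript $+$. For fixed $x$, the expression for $\Psi$ is smallest at $m=|x|$. As $m^+\in\{m,|x^+|\}$, it follows that $\Psi^+\leq|x^+|^2-m|x^+|+m^2/2$. From $x^+=\col(y-x_2,x_1)$ we get $|x^+|^2=|x|^2-2x_2y+y^2$. For $x\neq0$, we also have $|x^+|\geq(A_0x)^Tx^+/|x|=|x|-x_2y/|x|$. Consequently,
\[
\Psi^+-\Psi\leq y^2-2\nu y,
\]
and this holds for $x=0$ as well. Finally, write $2wy=(y^2-2\nu y)+(y^2-2y(v-\nu))$. Summing over time and applying Lemma~\ref{le:ad} to the second term gives
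\[
\sum_{t=0}^N2w(t)y(t)\geq\Psi(N+1)-\Psi(0)-h(N)\geq\frac{m(N+1)^2}{28}-\frac{|x(0)|^2}2
\]
for every system in $\Sigma_u$. This proves (b).
\end{proof}
The last inequality also shows that $|x(t)|\leq\sqrt{14}\,|x(0)|$ when $w=0$.

\section{Conclusions and Discussion}\label{s:concl}
For square autoregressive plants and supply rates satisfying Assumption~\ref{as:S}, we have compared the signal-to-noise ratio required by the design of \cite{NvW} with that required by any other design. Linear controllers gain at most a factor of four. If $S_{11}\geq0$, nonlinear controllers replace the lag $\ell$ by $\min\{d,\ell\}$, and no causal controller does better up to constants depending on the supply rate. Otherwise, growth in proportion to $\ell$ is unavoidable. A second-order plant with zeros on the unit circle shows that the gap can be infinite outside this class.

The exact value of $\mcau$, and that of $\mlin$ for a single output, remain undetermined. The record that attains our upper bounds uses an input that depends on the plant, so we have not addressed how to design such an experiment for an unknown plant. A further question is how the thresholds change when delayed inputs with unknown coefficients are added to \eqref{eq:AR}.

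\begin{thebibliography}{99}
\bibitem{Informativity} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, no.~11, pp.~4753--4768, 2020.

\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, no.~5, pp.~321--351, 1972.

\bibitem{NvW} E.~T. Nguyen and H.~J. van Waarde, ``Synthesis of dissipative systems using input-state data,'' arXiv:2501.18330, 2025.

\bibitem{KJL1} P.~Kristovi\'c, A.~Joki\'c, and M.~Lazar, ``Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-state data,'' arXiv:2507.06788, 2025.

\bibitem{KJL2} P.~Kristovi\'c, A.~Joki\'c, and M.~Lazar, ``Output-feedback controller synthesis for dissipativity and $H_2$ performance of autoregressive systems from noisy input-output data,'' arXiv:2604.01347, 2026.

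\bibitem{PD} A.~Peregudin and N.~T. Dinh, ``Minimal experiments for robust stabilization: Information, spectral geometry, and duration,'' arXiv:2610.02187, 2026.

\bibitem{WBvW} J.~Wang, S.~Baldi, and H.~J. van Waarde, ``Data-driven robust model reference adaptive control with parameter convergence,'' arXiv:2606.07911, 2026.

\bibitem{KPT} P.~P. Khargonekar, K.~Poolla, and A.~Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Transactions on Automatic Control}, vol.~30, no.~11, pp.~1088--1096, 1985.

\bibitem{CP} S.~J. Cusumano and K.~Poolla, ``Nonlinear feedback vs.\ linear feedback for robust stabilization,'' in \emph{27th IEEE Conference on Decision and Control}, 1988, pp.~1776--1780.

\bibitem{MS} D.~E. Miller and M.~T. Shahab, ``Classical $d$-step-ahead adaptive control revisited: Linear-like convolution bounds and exponential stability,'' arXiv:1902.09372, 2019.

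\bibitem{R1} A.~Rantzer, ``Minimax adaptive control for a finite set of linear systems,'' arXiv:2011.10814, 2020.

\bibitem{R2} A.~Rantzer, ``On minimax optimal dual control for fully actuated systems,'' arXiv:2511.22753, 2025.

\bibitem{CH} X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Conference on Learning Theory}, 2021, pp.~1114--1143.

\bibitem{CGHM} X.~Chen, U.~Ghai, E.~Hazan, and A.~Megretski, ``Robust online control with model misspecification,'' arXiv:2107.07732, 2021.

\bibitem{Rojas} C.~R. Rojas, M.~Barenthin, J.~S. Welsh, and H.~Hjalmarsson, ``The cost of complexity in system identification: Frequency function estimation of finite impulse response systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~10, pp.~2298--2309, 2010.

\bibitem{PT} I.~P\'olik and T.~Terlaky, ``A survey of the S-lemma,'' \emph{SIAM Review}, vol.~49, no.~3, pp.~371--418, 2007.

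\bibitem{Nesterov} Y.~Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Mathematical Programming}, vol.~120, no.~1, pp.~221--259, 2009.

\bibitem{Doob} B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme, ``A trajectorial interpretation of Doob's martingale inequalities,'' \emph{Annals of Applied Probability}, vol.~23, no.~4, pp.~1494--1505, 2013.
\end{thebibliography}

\end{document}
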